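# The Additive Price of Partial Inputs in Online Feature Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online linear prediction when the learner may read only $B$ of the $d$ features of each instance, both to predict and to learn. The $T$ instances have Euclidean norm at most one and are fixed in advance. Standard importance weighting multiplies the Perceptron bound $\|u\|_2^2$ by $d/B$. We show that an additive term suffices. If $B\ge45R\sqrt{\ln T}$, an efficient algorithm makes $O(\|u\|_2^2+L(u)+\|u\|_1d/B)$ expected mistakes against every $u$ with $\|u\|_1\le R$, where $L(u)$ is the hinge loss of $u$. For separable data and $d\ge4RB$, this is minimax optimal over the $L_1$ ball up to a constant factor.

For convex 1-Lipschitz losses and all $3\le B\le d/4$, we prove that the minimax regret over the same ball is $\Theta(R\min\{T,\sqrt T+(d+T)/B\})$. For $k$-sparse separators with margin $\gamma\le\min\{1/2,1/k\}$, budgets $82k/\gamma^2\le B\le d/4$ and unrestricted computation, the minimax number of mistakes is $\Theta(\min\{T,kd/B+k\log(1/\gamma)\})$. Finally, a learner that picks its features before each trial cannot guarantee polynomially many mistakes with a budget of $k^{1+o(1)}$. This separates sparse classification from sparse regression.

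## Categories and Subject Descriptors

I.2.6 [**Artificial Intelligence**]: Learning

## General Terms

Algorithms, Theory

## Keywords

Feature Selection, Online Learning, Partial Information, Minimax Bounds

## 1. INTRODUCTION

A main reason to select features is that measuring them is expensive. Hoi, Wang, Zhao and Jin [12] gave this motivation when they introduced *Online Feature Selection* (OFS), in which the classifier used at each trial has at most $B$ non-zero weights. Their algorithm, however, reads all $d$ features in order to update. To save measurements, the budget must also cover the features used for learning.

The usual remedy is to read a random subset of the features and reweight it [7, 11]. This multiplies the variance of the gradient by $d/B$. For a unit vector with margin $\gamma$, the Perceptron bound $1/\gamma^2$ then becomes $d/(B\gamma^2)$, and regret $\sqrt T$ becomes $\sqrt{dT/B}$. Such a learner gains nothing from having found a relevant feature, because it goes on reading that feature only rarely.

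We show that finding features and learning their weights can be paid for separately. We keep the normalization $\|x_t\|_2\le1$ and the $L_1$ ball $\Delta_R$ of [12], and prove four results.

1. **Mistakes.** With a budget of order $R\sqrt{\ln T}$, an efficient learner matches the full-input Perceptron bound up to a constant factor and an additive $O(\|u\|_1d/B)$ (Theorem 1). The additive term is optimal over $\Delta_R$. Time and space per trial can be made independent of $d$.
2. **Regret.** The same learner has regret $O(R\sqrt T+Rd/B+RT/B)$ for convex 1-Lipschitz losses (Theorem 2). Capped at $RT$, this is optimal for all $3\le B\le d/4$, with no logarithmic gap. At $T=d=B^2$ it is $O(R\sqrt T)$, where importance weighting gives $O(RT^{3/4})$.
3. **Sparse targets.** With a budget of order $k/\gamma^2$ and time exponential in $k$, a $k$-sparse target costs only $O(kd/B+k\log(2/\gamma))$ mistakes (Theorem 3). This is optimal when $\gamma\le\min\{1/2,1/k\}$ and $B\le d/4$.
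4. **Sparsity alone is not enough.** For every $C$ there is $c>0$ such that a budget of $k^{1+c}$, chosen before each trial, can force $\Omega(d^C)$ mistakes, even with margin $1/d$ and unlimited computation (Theorem 5). For the squared loss, $k+2$ features already give regret $\mathrm{poly}(d)\sqrt T$ [10].

The main algorithm promotes a feature once its weight reaches one step size, and then reads it at every trial. Each promotion lowers a potential function. When the promoted set overflows, these gains pay for truncating it.

Section 2 discusses earlier work. Section 3 gives the problem, the algorithms and their analysis. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. RELATED WORK

Our work is related to online feature selection and to learning from partially observed attributes.

The journal version [21] of [12] adds an $\epsilon$-greedy learner for partial inputs, but does not determine the optimal rate. Learning from few attributes per example goes back to Ben-David and Dichterman [2]. Cesa-Bianchi, Shalev-Shwartz and Shamir [7] and Hazan and Koren [11] developed the importance weighting approach for regression. The latter obtain excess risk of order $\sqrt{d/(BT)}$ for ridge regression and, up to a logarithm, for the Lasso. Bullins, Hazan and Koren [5] show that a fixed number of attributes limits the precision attainable for the hinge and absolute losses. Random erasures are studied in [15]. In [2, 5, 7, 11, 15] the final predictor receives complete instances. Here every prediction must also respect the budget.

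Two earlier results are closest to our dimension-free $\sqrt T$ term. Kukliansky and Shamir [14] replace $d$ in the leading term of the Lasso bound by the sum of the second moments of the features. They assume i.i.d. data whose moments are known or estimated first, and they predict from full inputs. Bubeck, Cohen and Li [4] show that for bandits with losses of bounded Euclidean norm, the polynomial dependence on the number of arms moves to an additive term. We prove an effect of this kind for linear prediction on arbitrary sequences, with matching lower bounds.

Online sparse linear regression [6, 10, 13] does restrict the features read for prediction. It concerns the squared loss, which can be estimated for all sparse vectors at once from pairs of features. Theorem 5 shows that its polynomial guarantees do not carry over to classification.

We use several known tools: projected gradient descent [8, 22], sparsification by sampling [19] and its stratified form [17], Misra–Gries counters [18], and Weighted Majority [16]. Keeping a feature once it has been noticed follows sample-and-hold [9] and Blum's infinite attribute model [3]. Theorem 5 uses the observation of [1] that a low-degree polynomial has the sign of parity on nearly balanced inputs.

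## 3. ONLINE FEATURE SELECTION WITH PARTIAL INPUTS

### 3.1 Problem Setting

A sequence $(x_1,y_1),\dots,(x_T,y_T)$ is fixed in advance, with $x_t\in\mathbb R^d$, $\|x_t\|_2\le1$ and $y_t\in\{-1,+1\}$. At trial $t$ the learner chooses, possibly at random, a set of at most $B$ features. It sees $x_t$ on that set, predicts a label, and then receives $y_t$. We denote its number of mistakes by $M$, and write

$$L(u)=\sum_{t=1}^T\max\{0,1-y_tu^\top x_t\}$$

for the hinge loss of $u$. We compare with two classes:

$$\Delta_R=\{u:\|u\|_1\le R\},\qquad \mathcal U_{k,U}=\{u:\|u\|_0\le k,\ \|u\|_2\le U\}.$$

Throughout, $R,U\ge1$ and $T\ge3$. We say that $u$ *separates* the sequence if $L(u)=0$. A $k$-sparse unit vector with margin $\gamma$ thus corresponds to $U=1/\gamma$ and $R=\sqrt k/\gamma$. Let $M^*(\mathcal U)$ be the minimax expected number of mistakes on sequences separated by a member of $\mathcal U$.

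In the regret version, the learner predicts a real number $p_t$ and then receives a convex 1-Lipschitz function $\ell_t$, also fixed in advance. Its regret against $u$ is $\mathbb E\sum_t[\ell_t(p_t)-\ell_t(u^\top x_t)]$. Let $\mathrm{Reg}^*(\Delta_R)$ be the minimax regret against the best $u\in\Delta_R$.

We write $x^S$ for $x$ with all entries outside $S$ set to zero. The Euclidean projection $\Pi$ onto $\Delta_R$ is a soft thresholding [8], so it increases the magnitude of no entry.

### 3.2 Algorithms

Until Section 3.2.4, let $B\ge3$, $m=\lfloor B/3\rfloor$ and $\rho=\lceil d/m\rceil$. Split the features into $\rho$ consecutive blocks $G_1,\dots,G_\rho$ of size at most $m$.

#### 3.2.1 A Uniform Sampling Approach

Fix $u\in\Delta_R$ and let $\Phi(w)=\frac12\|w\|_2^2-u^\top w$. This equals $\frac12\|w-u\|_2^2-\frac12\|u\|_2^2$, so projection does not increase it. Hence, for all $w$ and $g$,

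$$\Phi(\Pi(w+\eta g))\le\Phi(w)-\eta(u-w)^\top g+\tfrac{\eta^2}2\|g\|_2^2.\tag{1}$$

The simplest learner reads a random block $G_J$ and takes $g=a_tx_t^{G_J}$, where $a_t$ is the usual update coefficient. Summing (1) and taking expectations gives

$$\mathbb E\sum_ta_t(u-w_t)^\top x_t\le\frac{\rho\|u\|_2^2}{2\eta}+\frac\eta2\,\mathbb E\sum_ta_t^2 .$$

Here $\rho$ multiplies $\|u\|_2^2$, since even a large weight is built from rare readings. We next remove this product.

#### 3.2.2 A Promotion Approach

Algorithm 1 keeps a set $H$ of promoted features, which it reads at every trial. Their weights form the vector $v$. The other features have small weights $z$ and are updated only when their block is drawn. Since $z$ can be dense, the prediction uses a sparse sample of it.

**Algorithm 1** OFS by Promotion

*Input:* $B$, $R$, and a step size $\eta\ge7R/m$. *Initialization:* $H=\emptyset$ and $v=z=0$.

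For $t=1,\dots,T$:

1. Draw $\tilde z=\mathit{Sparsify}(z)$ and, independently, a uniform $J\in\{1,\dots,\rho\}$.
2. Read $x_t$ on $H\cup\mathrm{supp}(\tilde z)\cup G_J$. Predict with $p_t=(v+\tilde z)^\top x_t$.
3. From $p_t$ and the feedback, compute $a_t\in[-1,1]$.
4. Set $v\leftarrow\Pi(v+\eta a_tx_t^H)$ and $z\leftarrow\Pi(z+\eta a_tx_t^{G_J\setminus H})$.
5. *Promotion.* For every $i$ with $|z_i|\ge\eta$, add $i$ to $H$ and set $z_i=0$.
6. *Truncation.* If $|H|>m$, remove from $H$ every $i$ with $|v_i|<\eta$, and set these $v_i$ to zero.

**Algorithm 2** $\tilde z=\mathit{Sparsify}(z)$

1. Lay intervals of lengths $|z_1|,\dots,|z_d|$ end to end in $[0,R]$.
2. Cut $[0,R]$ into $m$ cells of length $\tau=R/m$. Draw an independent uniform point in each cell.
3. Let $\tilde z_i$ be $\tau\,\mathrm{sgn}(z_i)$ times the number of points in interval $i$.

A truncation leaves at most $R/\eta\le m$ features in $H$. So the algorithm reads at most $3m\le B$ features at every trial, and its classifier is linear with at most $B$ non-zero weights. At the start of each trial, $v$ is supported on $H$, $z$ is supported outside $H$, and $\|z\|_\infty<\eta$.

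**LEMMA 1.** *For fixed $z\in\Delta_R$ and $\|x\|_2\le1$, the error $e=(z-\tilde z)^\top x$ satisfies $\mathbb Ee^2\le2\tau^2$, and $\Pr[e\ge s]\le\exp(-s^2/(4\tau^2))$ for all $s>0$.*

PROOF. We have $\mathbb E\tilde z=z$, and $\tilde z^\top x$ is a sum of independent terms, one per cell. A cell contained in a single interval gives a constant term. For any other cell $j$, let $b_j$ be the largest $|x_i|$ among the intervals that overlap it in positive length, or zero if there are none. Its term lies in $[-\tau b_j,\tau b_j]$.

Each of these overlapping intervals has an endpoint in the interior of the cell. An interval has two endpoints, so $\sum_jb_j^2\le2\|x\|_2^2\le2$. This gives the variance bound, and Hoeffding's inequality gives the tail bound. □

The next lemma is the core of the analysis. Let $v_t,z_t,H_t$ denote the state at the start of trial $t$.

**LEMMA 2.** *For every $u\in\Delta_R$, Algorithm 1 satisfies*

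$$\mathbb E\sum_ta_t(u-v_t-z_t)^\top x_t\le\frac{\|u\|_2^2}{2\eta}+3\rho\|u\|_1+\frac\eta2\,\mathbb E\sum_ta_t^2 .$$

PROOF. We follow the potential $\Psi=\Phi(v)+\rho\,\Phi(z)$. It starts at zero. Since $\|z\|_\infty<\eta$ at the end of each trial, its final value is at least $-\frac12\|u\|_2^2-\rho\eta\|u\|_1$.

First consider steps 5 and 6. A feature being promoted has $\eta\le|z_i|\le2\eta$, so its promotion changes $\Psi$ by

$$\rho\left(u_iz_i-\tfrac12z_i^2\right)\le\rho\left(2\eta|u_i|-\tfrac12\eta^2\right).$$

A truncation changes $\Psi$ by the sum of $u_iv_i-\frac12v_i^2$ over the removed features, which is at most $\eta\|u\|_1$.

Divide the trials into epochs, ending an epoch at each truncation. A feature is promoted at most once per epoch. A completed epoch starts with $|H|\le R/\eta$ and reaches $|H|>m\ge7R/\eta$, so it contains at least $6R/\eta$ promotions. Over such an epoch, steps 5 and 6 change $\Psi$ by at most

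$$\rho(2\eta R-3\eta R)+\eta R\le0 .$$

Over the last, unfinished epoch they change it by at most $2\rho\eta\|u\|_1$.

For step 4, put $g_t=a_tx_t^{H_t}$ and $g_t'=a_tx_t^{G_{J_t}\setminus H_t}$. Apply (1) to both updates, sum over the trials and divide by $\eta$:

$$\sum_t\left[(u-v_t)^\top g_t+\rho(u-z_t)^\top g_t'\right]\le\frac{\|u\|_2^2}{2\eta}+3\rho\|u\|_1+\frac\eta2\sum_t\left(\|g_t\|_2^2+\rho\|g_t'\|_2^2\right).$$

The index $J_t$ is independent of the past and of $a_t$. Averaging over it turns $\rho g_t'$ into $a_tx_t^{H_t^c}$, and turns $\rho\|g_t'\|_2^2$ into $a_t^2\|x_t^{H_t^c}\|_2^2$. Because of the supports of $v_t$ and $z_t$, the term on the left becomes $a_t(u-v_t-z_t)^\top x_t$. The term in the last sum becomes $a_t^2\|x_t\|_2^2\le a_t^2$. □

**THEOREM 1.** *Let $m\ge14R$. Run Algorithm 1 with $\eta=1/2$, predicting $\mathrm{sgn}(p_t)$, with $a_t=y_t$ if $y_tp_t\le0$ and $a_t=0$ otherwise. Then for every $u\in\Delta_R$,*

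$$\mathbb EM\le2\|u\|_2^2+2L(u)+6\rho\|u\|_1+T\exp\left(-\frac{m^2}{64R^2}\right).$$

*If also $m\ge4R^2$, the last term can be removed by letting $\tilde z$ keep the $m$ entries of $z$ of largest magnitude.*

PROOF. Count every trial with $y_tp_t\le0$ as a mistake, so that $\sum_ta_t^2=M$. Let $e_t=y_t(z_t-\tilde z_t)^\top x_t$. On a mistake,

$$a_t(u-v_t-z_t)^\top x_t=y_tu^\top x_t-y_tp_t-e_t\ge\tfrac34-(1-y_tu^\top x_t)_+-(e_t-\tfrac14)_+ .$$

Lemma 2 therefore gives

$$\tfrac12\,\mathbb EM\le\|u\|_2^2+L(u)+3\rho\|u\|_1+\sum_t\mathbb E(e_t-\tfrac14)_+ .$$

By Lemma 1,

$$\mathbb E(e_t-\tfrac14)_+\le\int_{1/4}^\infty e^{-s^2/(4\tau^2)}\,ds\le8\tau^2e^{-1/(64\tau^2)} .$$

Since $16\tau^2\le1$, the first claim follows.

For the second claim, let $b$ be the $m$-th largest magnitude in $z$. The discarded entries have squared norm at most $b(R-mb)\le R^2/(4m)\le1/16$, so $e_t\le1/4$. This is the $L_1$ truncation estimate used in [12]. □

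For a $k$-sparse unit separator with margin $\gamma$, a sufficient budget thus gives $O(1/\gamma^2+\sqrt k\,d/(\gamma B))$ mistakes.

**THEOREM 2.** *Run Algorithm 1 with $\eta=U/\sqrt T+7R/m$, taking $-a_t$ to be a subgradient of $\ell_t$ at $p_t$. Against every $u\in\Delta_R$ with $\|u\|_2\le U$, the regret is at most*

$$U\sqrt T+3\rho\|u\|_1+5RT/m .$$

PROOF. By convexity,

$$\ell_t(p_t)-\ell_t(u^\top x_t)\le a_t(u^\top x_t-p_t)\le a_t(u-v_t-z_t)^\top x_t+|(z_t-\tilde z_t)^\top x_t| .$$

By Lemmas 1 and 2, the regret is at most $U^2/(2\eta)+3\rho\|u\|_1+\eta T/2+\sqrt2RT/m$. Now use $U^2/(2\eta)\le U\sqrt T/2$ and $7/2+\sqrt2\le5$. □

#### 3.2.3 Time and Space Independent of the Dimension

So far $z$ may have up to $d$ non-zero entries. Fix $\epsilon>0$, and put $\lambda=\epsilon/(2R)$ and $s=\lceil2R^2/\epsilon^2\rceil$. We make two changes to the update of $z$ in step 4.

- Entries of $x_t$ smaller than $\lambda$ in magnitude are ignored.
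- After the projection, $z$ is soft-thresholded by $\theta_t$, its $(s+1)$-th largest magnitude. If $z$ has at most $s$ non-zero entries, then $\theta_t=0$.

**PROPOSITION 1.** *The modified algorithm stores $O(B+s)$ numbers and uses $O((B+s)\log(B+s))$ arithmetic operations per trial. It satisfies Lemma 2 with the extra term $2\epsilon\,\mathbb E\sum_t|a_t|$.*

PROOF. The vector $z$ ends each trial with at most $s$ non-zero entries, and every step can be done by sorting. This gives the resource bounds.

Ignoring small entries changes the expected linear term of trial $t$ by at most $|a_t|\lambda\|u-z_t\|_1\le\epsilon|a_t|$. It does not increase the quadratic term.

The thresholding raises $\Psi$ by at most $\rho R\theta_t$ and lowers $\|z\|_1$ by at least $s\theta_t$. Only the gradient step raises $\|z\|_1$, and it does so by at most $\eta|a_t|\,\|x_t^{G_{J_t}}\|_2^2/\lambda$. Hence

$$\frac{\rho R}\eta\,\mathbb E\sum_t\theta_t\le\frac R{\lambda s}\,\mathbb E\sum_t|a_t|\le\epsilon\,\mathbb E\sum_t|a_t| .$$

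The rest of the proof of Lemma 2 is unchanged. □

With $\epsilon=1/8$, the bound of Theorem 1 at most doubles, and the memory is $O(B+R^2)$.

#### 3.2.4 A Voting Approach for Sparse Targets

If the target has $k$ features, one would like to pay for only $k$ discoveries, whatever their weights. A larger budget and a nonlinear predictor achieve this. In this subsection,

$$m=\lfloor B/2\rfloor,\qquad q=\lceil40kU^2\rceil,\qquad\rho=\lceil d/m+3\log_2(15U)\rceil .$$

We again use $\rho$ blocks of size at most $m$, some of which may be empty.

The learner keeps a pool $H$ of features in $q$ slots. An *expert* is a weight vector on the slots with at most $k$ non-zero entries, all multiples of $1/(4\sqrt k)$, and with Euclidean norm at most $U$. An empty slot has feature value zero. Each expert votes with the sign of its score, and all ties go to $+1$.

**Algorithm 3** OFS by Voting

Start with an empty pool and weight 1 on every expert. For $t=1,\dots,T$:

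1. Read $x_t$ on $H$ and on a uniformly random block $G_J$. Predict by the weighted majority of the experts.
2. On a mistake, halve the weight of each wrong expert. Then mark each $i\in G_J\setminus H$ with probability $\min\{1,4U^2x_{t,i}^2\}$.
3. Put the marked features in free slots. If they do not fit, restart the algorithm.

**THEOREM 3.** *Let $B\ge82kU^2$. For $u\in\mathcal U_{k,U}$, let $V(u)$ be the number of trials with $y_tu^\top x_t<1$. Algorithm 3 reads at most $B$ features per trial, and*

$$\mathbb EM\le5V(u)+10k\lceil d/m+3\log_2(15U)\rceil .$$

PROOF. The budget is respected because $q\le m$.

We first count the experts. There are at most $(41eU^2)^k$ choices of $k$ slots. After scaling by $4\sqrt k$, the weights form an integer vector of $L_1$ norm at most $4kU$. There are at most $2^k\binom{\lfloor4kU\rfloor+k}k\le(10eU)^k$ such vectors. So the number $N$ of experts is at most $(15U)^{3k}$, and $\log_2N\le k\rho$.

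Restarts divide the trials into epochs. Let $n$ be the number of epochs. Call a mistake *uncovered* if $|u^\top x_t^{H_t^c}|>1/2$, and let $b$ be the number of uncovered mistakes.

Round $u$ toward zero to a vector $\bar u$ on the grid, so that $\|u-\bar u\|_2\le1/4$. In a given epoch, consider the expert that puts $\bar u_i$ on the slot eventually taken by feature $i$. Its score at trial $t$ is $\bar u^\top x_t^{H_t}$. It is therefore correct on every mistake that is not uncovered and has $y_tu^\top x_t\ge1$.

Each mistake multiplies the total weight by at most $3/4$. Compare the total with the weight of this expert, use $1/\log_2(4/3)\le5/2$, and sum over the epochs:

$$M\le\tfrac52\left(V(u)+b+nk\rho\right).\tag{2}$$

Whether a trial is a mistake does not depend on its block. On an uncovered mistake, Cauchy–Schwarz gives

$$\sum_{i\in\mathrm{supp}(u)\setminus H_t}4U^2x_{t,i}^2>1 .$$

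So in expectation at least $1/\rho$ features of $\mathrm{supp}(u)$ are marked at that trial. A feature is marked at most once per epoch, and hence $\mathbb Eb\le k\rho\,\mathbb En$.

Each mistake produces at most $4U^2/\rho$ marks in expectation, and a completed epoch contains more than $q$ marks. Hence $\mathbb En\le1+\mathbb EM/(10k\rho)$. Substituting both bounds into (2) gives

$$\mathbb EM\le\tfrac52V(u)+5k\rho+\tfrac12\,\mathbb EM .\qquad\square$$

## 4. LOWER BOUNDS

Each bound below is proved for a random sequence. By averaging, some fixed sequence then forces it.

### 4.1 Matching Lower Bounds

**THEOREM 4.** *Let $B\le d/4$ and $n_0=\lfloor d/(4B)\rfloor$. The following hold even if the learner may choose its $B$ features one at a time, after seeing the earlier values.*

*(a) If $k\le d/2$ and $\mathcal U$ contains all 0/1 vectors with $k$ ones, then $M^*(\mathcal U)\ge\frac14\min\{T,kn_0\}$.*

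*(b) If $2k\le U^2\le d$, then $M^*(\mathcal U_{k,U})\ge\frac12\min\{T,k\lfloor\log_2(U^2/k)\rfloor\}$.*

*(c) If $4\le B\le R^2/256$, then $M^*(\Delta_R)\ge\frac T{32}\exp(-131B^2/R^2)$.*

*(d) $\mathrm{Reg}^*(\Delta_R)\ge R\max\{\sqrt{T/2},\ \frac12\min\{T,n_0\},\ T/(4B)\}$.*

PROOF. The labels $y_t$ are independent uniform signs. A sequence is cut off at length $T$, or padded by repeating its last example.

(a) Draw distinct features $I_1,\dots,I_k$ uniformly. Phase $j$ has $n_0$ trials with $x_t=y_te_{I_j}$, where $e_i$ is the $i$-th unit vector. The vector $\sum_je_{I_j}$ separates the sequence.

Condition on the earlier phases, and consider the run in which the instances of phase $j$ are replaced by zero. This run is independent of $I_j$. It errs with probability $1/2$ at each trial and reads at most $d/4$ features during the phase. The feature $I_j$ is uniform on at least $d/2$ features. So, given this run, $I_j$ is never read with probability at least $1/2$, and in that case the true run is identical. Each trial is thus a mistake with probability at least $1/4$.

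(b) Let $l=\lfloor\log_2(U^2/k)\rfloor$. Use $k$ disjoint groups of $2^l$ features, each indexed by $\sigma\in\{-1,+1\}^l$. At trial $s\le l$ of phase $j$, feature $\sigma$ of group $j$ has value $2^{-l/2}\sigma_s$, and all other groups are zero. In each group, put weight $2^{l/2}$ on the feature whose index equals the labels of that phase. This vector lies in $\mathcal U_{k,U}$ and separates the sequence. The instances are independent of the labels, so each trial is a mistake with probability $1/2$.

(c) Let $n=4B$, and let $s$ be the least even integer with $s\ge n^{3/2}/R$. Then $s\le8B^{3/2}/R+2\le B$. On the first $n$ features let $x_t=y_t\xi_t/\sqrt n$, where $\xi_t$ is a fresh uniform sign vector with sum $s$. The other features are zero. The vector with weight $R/n$ on the first $n$ features separates the sequence.

We may assume that the learner reads $B$ distinct features among these $n$. However it picks them, it sees $B$ draws without replacement from an urn of $n$ signs, of which $(n+y_ts)/2$ are positive. At each draw and under either label, each sign has conditional probability at least $1/8$. The two labels change this probability by at most $s/(3B)$.

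Bound the relative entropy of each draw by its $\chi^2$ divergence. The chain rule gives

$$\mathrm{KL}\le B\cdot\frac{64}7\cdot\frac{s^2}{9B^2}\le\frac{131B^2}{R^2}+2.04 .$$

By the Bretagnolle–Huber inequality [20], a test between two equally likely laws errs with probability at least $\frac14e^{-\mathrm{KL}}$. The claim follows.

(d) We use losses $\ell_t(p)=|p-b_t|$ and Khintchine's inequality: a sum of $n$ independent uniform signs has expected magnitude at least $\sqrt{n/2}$.

First let $x_t=e_1$ and $b_t=Ry_t$. The learner's expected loss is at least $RT$, while the better of $\pm Re_1$ has loss $RT-R|\sum_ty_t|$. This gives the first term.

Next use one phase of (a) with $b_t=Ry_t$. The vector $Re_{I_1}$ has no loss. The run on zero instances has expected loss at least $R$ per trial, so the true run has at least $R/2$. This gives the second term.

Last, let $x_t$ have independent uniform entries $\pm1/\sqrt{2B}$ on $2B$ features. Let $u$ have weight $R/(2B)$ on them, and put $b_t=u^\top x_t$. Given what the learner reads, at least $B$ signs remain independent and uniform. By symmetry, its expected loss per trial is at least $R(2B)^{-3/2}\sqrt{B/2}=R/(4B)$. □

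**COROLLARY 1.** *The following hold with absolute constants.*

*(i) If $B\ge45R\sqrt{\ln T}$ and $d\ge4RB$, then*

$$M^*(\Delta_R)=\Theta(\min\{T,\ Rd/B\}).$$

*(ii) If $3\le B\le d/4$, then*

$$\mathrm{Reg}^*(\Delta_R)=\Theta\left(R\min\{T,\ \sqrt T+(d+T)/B\}\right).$$

*(iii) If $U\ge\max\{2,k\}$ and $82kU^2\le B\le d/4$, then*

$$M^*(\mathcal U_{k,U})=\Theta(\min\{T,\ kd/B+k\log U\}).$$

PROOF. For (i), we have $\lfloor B/3\rfloor\ge14R\sqrt{\ln T}$, so the last term in Theorem 1 is at most 1. Also $\|u\|_2^2\le R^2\le Rd/B$. The lower bound is Theorem 4(a) with $k=\lfloor R\rfloor$.

For (ii), use Theorem 2 with $U=R$, or the zero predictor, whose regret is at most $RT$. The lower bound is Theorem 4(d).

For (iii), combine Theorem 3 with Theorem 4(a) and (b). □

Theorem 4(c) explains the budget in (i). For a small absolute constant $c$, any budget $B\le d/4$ with $4\le B\le c\min\{R\sqrt{\ln T},R^2\}$ forces $\Omega(\sqrt T)$ mistakes.

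### 4.2 Sparsity Alone Is Not Enough

Our budgets depend on the norm of the target as well as its sparsity. With full inputs and unlimited computation, halving over a grid learns $\mathcal U_{k,d}$ with $O(k\log d)$ mistakes. One might hope that slightly more than $k$ features per trial would still give a polynomial bound. The next theorem rules this out for the learners of Section 3.1, which choose their features before the trial.

**THEOREM 5.** *For every integer $C\ge1$ there is $c>0$ with the following property. For infinitely many $d$ there is $k=\exp(\Theta(\sqrt{\ln d}))$ such that, with $B\le k^{1+c}$ and $T=d^C$,*

$$M^*(\mathcal U_{k,d})\ge T/8 .$$

PROOF. The label will be a hidden parity. A low-degree polynomial computes it on typical instances. On the remaining instances the label is supplied by flags, which fire too rarely to be found at random.

*Parameters.* Let $g=3C+3$, and let $r$ be a large even integer. Put

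$$h=gr,\qquad n=gh,\qquad K=2^n,\qquad N=16^n,\qquad k=(g+1)K .$$

Put also $c=1/(2g^3)$. Since $r/(2g)=cn$, for large $r$ we have

$$B\le k^{1+c}\le\tfrac14Ke^{r/(2g)}\qquad\text{and}\qquad Bh\le\sqrt N.\tag{3}$$

*Instances.* Draw a uniform $n$-element set $A\subseteq\{1,\dots,N\}$, once for all trials. At each trial, draw a fresh uniform $\xi\in\{-1,+1\}^N$ and a fresh uniform $I\in\{1,\dots,K\}$. The label is $y=\prod_{i\in A}\xi_i$.

Call an $h$-element set $F$ *unbalanced* if $|\sum_{i\in F}\xi_i|>r$. By Hoeffding's inequality this has probability at most $2e^{-r/(2g)}$. There are two kinds of features:

- a *monomial* $\prod_{i\in F}\xi_i$ for every $F$ with $|F|\le h$;
- a *flag* for every pair $(F,j)$ with $|F|=h$ and $j\le K$. It fires when $F$ is unbalanced and $I=j$. Its value is then $y$, and otherwise it is zero.

Let $d$ be the number of features, and divide all of them by $\sqrt d$. We have $(N/h)^h\le d\le N^{h+1}$. Thus $\ln d=\Theta(n^2)$ and $k=\exp(\Theta(\sqrt{\ln d}))$.

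*Separability.* Let $s=\sum_{i\in A}\xi_i$, which is even. Let $P(s)=\pm\prod_j(s-j)$, where $j$ runs over the $h$ odd integers in $(-h,h)$. On the even integers of $[-h,h]$ we have $|P|\ge1$, and the sign of $P$ alternates. So does $y=(-1)^{(n-s)/2}$. Choose the leading sign so that $yP(s)\ge1$ there.

For all $\xi$ we have $|P(s)|\le Q:=(2n)^h$. Expand $P(s)$ into at most $K$ monomials in the variables of $A$, each of degree at most $h$. By Parseval's identity, the squares of the coefficients sum to at most $Q^2$.

Split $A$ into $g$ groups of size $h$. Put the coefficients of $P$ on the monomials, and weight $2Q$ on each of the $gK$ flags of these groups. Multiply by $\sqrt d$ to obtain $u$.

If no group is unbalanced, then $|s|\le gr=h$ and $yu^\top x=yP(s)\ge1$. Otherwise one of these flags fires, and $yu^\top x\ge2Q-Q\ge1$. Finally, $\|u\|_0\le k$ and $\|u\|_2^2\le4dkQ^2\le d^2$ for large $r$, because $4kQ^2=e^{O(n\ln n)}$. So $u\in\mathcal U_{k,d}$ separates the sequence.

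*Mistakes.* Consider a null experiment that is the same, except that $y$ is an independent uniform sign. By (3), at each trial the probability that some flag read by the learner fires is at most $1/2$. This event does not depend on $y$, and outside it the values read do not depend on $y$. So in the null experiment each trial is a mistake with probability at least $1/4$.

Let $W_t$ be the union of the sets $F$ of the features read at trial $t$. It is chosen before the trial and has size at most $Bh\le\sqrt N$. The learner's observations at that trial are a function of $(\xi_{W_t},I,y)$. If $A\not\subseteq W_t$, this triple has the same law in both experiments. Hence the event

$$\{\text{trial }t\text{ is a mistake, and }A\not\subseteq W_{t'}\text{ for all }t'\le t\}$$

has the same probability in both.

In the null experiment, $A$ is independent of the whole run. Given the run, $A$ lies in one of $W_1,\dots,W_T$ with probability at most $TN^{-n/2}$. This is at most $1/2$, because $N^{n/2}\ge d^{g/3}=d^{C+1}$. The displayed event therefore has probability at least $1/8$ for every $t\le T$. □

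## 5. CONCLUSIONS

For normalized instances, a learner can pay separately for finding features and for fitting their weights. A simple promotion rule attains the minimax regret over the $L_1$ ball for all $3\le B\le d/4$, except where the zero predictor is already optimal. It also attains the minimax mistake bound when $B\ge45R\sqrt{\ln T}$ and $d\ge4RB$. For sparse targets, a budget of order $k/\gamma^2$ and unrestricted computation reduce the cost of discovery to $kd/B$. A budget of $k^{1+o(1)}$, chosen before each trial, admits no polynomial mistake bound.

Three questions remain open. We have not determined the mistake bound over $\Delta_R$ when $d$ is much smaller than $RB$. We do not know whether a budget polynomial in $k$ and $\log(d/\gamma)$ gives polynomially many mistakes. We also do not know whether the bound of Theorem 3 can be attained in polynomial time.
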